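\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dinit}{\delta^{\mathrm{init}}}

\title{A short termination proof for greedy space-time refinement
in reachable set computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieger and Wawryk proposed a greedy algorithm that selects space-time
discretizations for the Euler approximation of reachable sets, and they
proved that it terminates. We give a short direct proof of their theorem,
under only those positivity conditions on the parameters that the
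definition of the algorithm requires. While the cost estimator is fixed,
the product of the estimated cost and a suitable power of the error bound
cannot increase. This also bounds the number of subdivisions.
\end{abstract}

\section{Introduction}

The states that a control system can attain at a given time form its
reachable set. This set is rarely known in closed form, and approximating
it is costly, because a whole set must be propagated in every time-step.

\medskip

For linear systems, one can exploit convexity, for instance by working with
zonotopes, see \cite{Girard}. Nonlinear systems have been treated by local
linearization, see \cite{Althoff}, by optimal control, see \cite{Baier},
and by Euler's method on a spatial grid, see \cite{Beyn,Komarov}.

Rieger and Wawryk \cite{RW23} equipped the last of these methods with an
adaptive choice of step-sizes and grids. Their algorithm repeatedly performs
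the local subdivision with the best ratio between the decrease of an a priori
error bound $E$ and the increase of an estimated cost $C$. Their main result
\cite[Theorem 4.8]{RW23} says that any tolerance is reached after finitely
many steps. The difficulty is that refining one time-interval makes its
neighbours more expensive to refine, so a coarse interval might conceivably
be passed over forever.

\medskip

The proof in \cite{RW23} is indirect. It extracts an interval that is never
subdivided, shows that a shortest interval is subdivided infinitely often,
and compares their cost increments along a subsequence. The grid for the
initial set calls for separate arguments.

The closest later work that we know is \cite[Section 5]{RW25}, where the same
authors streamline this reasoning for use in a boundary tracking method.
They prove termination for abstract functions $E$ and $C$ under four
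hypotheses, which must then be checked for the estimators at hand. That proof
still needs a node that is eventually never refined, infinitely many
refinements of a finest grid, and the comparison along a subsequence, see
\cite[Lemmas 5.5 and 5.6, Theorem 5.7]{RW25}. The abstract theorem also allows
negative cost increments, which do not occur in \cite{RW23}, and we do not
reprove it.

\medskip

In this paper, we prove the theorem of \cite{RW23} without any of these three
steps, by comparing the greedy choice with the \emph{sum of all available
choices}. The available error decreases add up to at least $E/2$. For a fixed
cost estimator, the available cost increases add up to at most $KC$ with a
constant $K$. Hence the best ratio is at least $E/(2KC)$, and it follows that
\[CE^{2K}\ \text{does not increase.}\]
Every subdivision adds at least a fixed amount to $C$, so $E$ falls below any
tolerance within an explicit number of steps. We never follow an individual
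interval through the iteration, and we need not show that the mesh becomes
uniformly fine. Our assumptions are those of \cite{RW23}, including the
positivity of the parameters $T$, $L$, $P$ and $d_R$ introduced below, without
which the algorithm is undefined.

\medskip

Bounding the best ratio from below by a ratio of sums is a standard device for
greedy covering algorithms, see e.g.\ \cite{Khuller}, and so is turning such a
bound into a logarithmic invariant, see e.g.\ \cite{Young}. The effect of one
subdivision on $E$ and $C$ was computed in \cite[Lemmas 4.2 and 4.4]{RW23}, and
we derive what we need of it again. Our contribution is the bound on the sum
of the cost increments and its use to prove termination. No result from the
literature enters the proof.

Sections \ref{sec:notation} to \ref{sec:algorithm} only recall the setting and
the algorithm. The entire proof is in Section \ref{sec:termination}.

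\section{Notation}\label{sec:notation}

Distances in $\R^d$ refer to the maximum norm, and distances between compact
sets to the induced Hausdorff metric. The number of elements of a finite set
$A$ is $\#A$. As a range of indices, $[m,n]$ stands for $\{m,\ldots,n\}$.
For $\rho>0$ and nonempty compact $A\subset\R^d$, the set
\[\pi_\rho(A):=\big(A+[-\tfrac{\rho}{2},\tfrac{\rho}{2}]^d\big)\cap\rho\Z^d\]
is finite. It is nonempty, because every closed axis-parallel cube of side
length $\rho$ meets $\rho\Z^d$.

\section{Euler's method on non-uniform grids}\label{sec:euler}

Let $T,L,P>0$, and let $X_0\subset\R^d$ be nonempty and compact. Let $F$ be an
$L$-Lipschitz set-valued map on $\R^d$ whose values are nonempty compact convex
subsets of $[-P,P]^d$. The reachable set $R^F(t)$ consists of the values $x(t)$
of all absolutely continuous solutions of
\[\dot x(s)\in F(x(s))\ \text{for a.e.}\ s\in(0,T),\quad x(0)\in X_0.\]

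\begin{definition}
A discretization $\delta=(h,t,\rho)$ with $n\ge1$ steps consists of nodes
$0=t_0<\ldots<t_n=T$, step-sizes $h_j=t_j-t_{j-1}$ for $j\in[1,n]$, and grid
sizes $\rho_0,\ldots,\rho_n>0$. Its discrete reachable sets are
\begin{equation}\label{euler}
R_\delta(0):=\pi_{\rho_0}(X_0),\quad
R_\delta(j):=\bigcup_{x\in R_\delta(j-1)}\pi_{\rho_j}(x+h_jF(x)),\quad j\in[1,n].
\end{equation}
\end{definition}

All these sets are finite and nonempty. The accuracy of $\delta$ is measured
by $E(\delta):=\sum_{j=0}^n\mc{E}_j>0$, where $\mc{E}_0:=e^{LT}\rho_0/2$ and
\begin{equation}\label{def:E}
\mc{E}_j:=\big(e^{L(T-t_{j-1})}-e^{L(T-t_j)}\big)
\Big(Ph_j+\frac{\rho_j}{2}+\frac{\rho_j}{2Lh_j}\Big),\quad j\in[1,n].
\end{equation}
This is the bound for the distance between $R^F(t_j)$ and $R_\delta(j)$ given
in \cite[Theorem 3.3]{RW23}, with the factor $e^{L(T-t_j)}(e^{Lh_j}-1)$
multiplied out. We use only the formula for $E$.

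\section{Greedy space-time refinement}\label{sec:algorithm}

Fix numbers $d_R>0$ and $d_F\ge0$. In \cite{RW23}, they are the largest
dimensions of the reachable sets and of the values of $F$ on these sets.
For continuous functions $v_R,v_F:[0,T]\to(0,\infty)$, the estimated cost of
the recursion \eqref{euler} is
\begin{equation}\label{def:C}
C(\delta):=\sum_{j=0}^{n-1}\mc{C}_j,\qquad
\mc{C}_j:=\frac{v_R(t_j)v_F(t_j)}{\rho_j^{d_R}}
\Big(\frac{h_{j+1}}{\rho_{j+1}}\Big)^{d_F}.
\end{equation}
The algorithm takes $v_R$ and $v_F$ from the most recent run of \eqref{euler}.
If that run used the discretization $\delta$, they are the linear splines
whose values at the nodes $t_j$ are
\begin{equation}\label{volumes}
\begin{aligned}
\hat v_{R,j}&:=\rho_j^{d_R}\,\#R_\delta(j),&&j\in[0,n],\\
\hat v_{F,j}&:=\frac{(\rho_{j+1}/h_{j+1})^{d_F}}{\#R_\delta(j)}
\sum_{x\in R_\delta(j)}\#\pi_{\rho_{j+1}}(x+h_{j+1}F(x)),&&j\in[0,n-1],
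\end{aligned}
\end{equation}
and $\hat v_{F,n}:=\hat v_{F,n-1}$. Since the sets being counted are finite and
nonempty, both splines are continuous and positive. Nothing else about them
will matter.

\begin{definition}
The subdivision $\psi[\delta;k]$ of $\delta$ at $k\in[0,n]$ is obtained as
follows. For $k=0$, replace $\rho_0$ by $\rho_0/4$. For $k\ge1$, insert the
node $t_k-h_k/2$, replace $h_k$ by the two entries $h_k/2,h_k/2$, and replace
$\rho_k$ by the two entries $\rho_k/4,\rho_k/4$. We write
\[\Delta E(\delta;k):=E(\psi[\delta;k])-E(\delta),\quad
\Delta C(\delta;k):=C(\psi[\delta;k])-C(\delta),\]
with the same $v_R$ and $v_F$ in both values of $C$. A discretization is called
admissible if it arises by finitely many subdivisions from
\[\dinit:=\big((T),(0,T),(\bar\rho,\bar\rho)\big),\qquad\bar\rho:=2LPT^2.\]
\end{definition}

Algorithm \ref{alg} is \cite[Algorithm 2]{RW23}, written with nested
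loops.\footnote{The test ``$m=0$'' in line 4 of the original pseudocode is read,
as intended there, as triggering the initial run of \eqref{euler} once.}
We call one pass through its outer loop a \emph{stage}. All subdivisions
within a stage are chosen with the same function $C$.

\begin{algorithm}[ht]
\KwIn{Thresholds $\eps_1>\ldots>\eps_{\ell_{\max}}>0$.}
\KwOut{A discretization $\delta$ and the sets $R_\delta(j)$.}
$\delta\gets\dinit$\;
run \eqref{euler} and form $v_R,v_F$ from \eqref{volumes}\;
\For{$\ell\gets1$ \KwTo $\ell_{\max}$}{
\While{$E(\delta)>\eps_\ell$}{
choose any $k\in[0,n]$ that maximizes $-\Delta E(\delta;k)/\Delta C(\delta;k)$\;
$\delta\gets\psi[\delta;k]$\;}
run \eqref{euler} and form $v_R,v_F$ from \eqref{volumes}\;}
\caption{The refinement algorithm of Rieger and Wawryk}\label{alg}
\end{algorithm}

\begin{remark}
The conditions $T,L,P,d_R>0$ are implicit in \cite{RW23}. If $TLP=0$, then the
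initial grid size vanishes. If $d_R=0$, then $\Delta C(\delta;0)=0$, and the
selection rule divides by zero.
\end{remark}

\section{Termination of the refinement}\label{sec:termination}

We begin with the error. Every subdivision removes at least half of the
corresponding term.

\begin{lemma}\label{lem:E}
For every discretization $\delta$ and every $k\in[0,n]$, we have
\[-\Delta E(\delta;k)\ge\tfrac12\mc{E}_k>0.\]
\end{lemma}

\begin{proof}
Only the term $\mc{E}_k$ is affected. For $k=0$, it is divided by $4$. For
$k\ge1$, it is replaced by two products of the form \eqref{def:E}. Their first
factors add up to the first factor of $\mc{E}_k$, and their common second factor
$\frac{Ph_k}{2}+\frac{\rho_k}{8}+\frac{\rho_k}{4Lh_k}$ is at most half the second
factor of $\mc{E}_k$.
\end{proof}

The interaction between adjacent intervals will be controlled by part (b) of
the next lemma, which holds because bisection creates intervals in pairs.

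\begin{lemma}\label{lem:mesh}
Every admissible discretization has the following properties.
\begin{itemize}
\item[(a)] We have $\rho_j\le\bar\rho$ for $j\in[0,n]$, and $\rho_j=2LPh_j^2$
for $j\in[1,n]$.
\item[(b)] Every $k\in[1,n]$ has a neighbour $i\in\{k-1,k+1\}\cap[0,n]$ with
$\rho_i\le\rho_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Both properties hold for $\dinit$, and subdivision clearly preserves (a). It
also preserves (b): the two entries of $\rho$ created by a bisection are equal
and adjacent, and the entries next to an unchanged entry do not increase.
\end{proof}

We can now bound each cost increment from below and their sum from above.

\begin{lemma}\label{lem:C}
For any continuous $v_R,v_F:[0,T]\to(0,\infty)$, there are $c,K>0$ such that
every admissible discretization $\delta$ satisfies
\[\min_{k\in[0,n]}\Delta C(\delta;k)\ge c
\quad\text{and}\quad
\sum_{k=0}^n\Delta C(\delta;k)\le KC(\delta).\]
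\end{lemma}

\begin{proof}
Put $a:=d_R$, $b:=d_F/2$ and $w:=(2LP)^{-b}v_Rv_F$, and let $w_-,w_+>0$ be the
minimum and the maximum of $w$. Lemma \ref{lem:mesh}(a) gives
$h_j/\rho_j=(2LP\rho_j)^{-1/2}$ for $j\ge1$, so \eqref{def:C} becomes
\[\mc{C}_j=w(t_j)\,\rho_j^{-a}\rho_{j+1}^{-b},\quad j\in[0,n-1].\]
Set $\mc{C}_{-1}:=\mc{C}_n:=0$. Subdivision at $k$ multiplies $\mc{C}_{k-1}$ by
$4^b$ and $\mc{C}_k$ by $4^a$, and it leaves the other terms unchanged. For
$k\ge1$, the new node contributes the additional term
$N_k:=w(t_k-h_k/2)(\rho_k/4)^{-a-b}$. With $N_0:=0$, we thus have
\begin{equation}\label{increment}
\Delta C(\delta;k)=(4^b-1)\mc{C}_{k-1}+(4^a-1)\mc{C}_k+N_k,\quad k\in[0,n].
\end{equation}
All three summands are nonnegative, and each of $\mc{C}_0,N_1,\ldots,N_n$ is at
least $w_-\bar\rho^{-a-b}$. This proves the first claim with
$c:=\min\{1,4^a-1\}\,w_-\bar\rho^{-a-b}$.

For $k\ge1$, Lemma \ref{lem:mesh}(b) shows that $\mc{C}_{k-1}$ (if $i=k-1$) or
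$\mc{C}_k$ (if $i=k+1$) is at least $w_-\rho_k^{-a-b}$. With
$M:=4^{a+b}w_+/w_-$, it follows that
\[N_k\le M(\mc{C}_{k-1}+\mc{C}_k),\]
which is also true for $k=0$. Since $4^a,4^b\le M$, equation \eqref{increment}
yields $\Delta C(\delta;k)\le2M(\mc{C}_{k-1}+\mc{C}_k)$. Summing over $k$ proves
the second claim with $K:=4M$.
\end{proof}

It remains to compare the greedy choice with the sum of all choices. The first
assertion below is \cite[Theorem 4.8]{RW23}.

\begin{theorem}\label{thm}
Let $T,L,P,d_R>0$ and $d_F\ge0$. For all thresholds
$\eps_1>\ldots>\eps_{\ell_{\max}}>0$, Algorithm \ref{alg} stops after finitely
many subdivisions, and its output satisfies $E(\delta)\le\eps_{\ell_{\max}}$.

More precisely, fix a stage, and let $c$ and $K$ be the constants from
Lemma \ref{lem:C} for the splines with which it begins. Let $E_m$ and $C_m$ be
the values of $E$ and $C$ after $m$ subdivisions in this stage. Then
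\begin{equation}\label{rate}
E_m\le E_0\Big(1+\frac{cm}{C_0}\Big)^{-1/(2K)}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the step from $m$ to $m+1$, and let $\delta$ be the admissible
discretization that it subdivides. By Lemmas \ref{lem:E} and \ref{lem:C}, all
error decreases and cost increases are positive. The chosen ratio
\[\lambda:=\frac{E_m-E_{m+1}}{C_{m+1}-C_m}>0\]
is maximal, so $-\Delta E(\delta;k)\le\lambda\,\Delta C(\delta;k)$ for all
$k\in[0,n]$. We sum over $k$ and use the same two lemmas to obtain
\[\tfrac12E_m\le-\sum_{k=0}^n\Delta E(\delta;k)
\le\lambda\sum_{k=0}^n\Delta C(\delta;k)\le\lambda KC_m.\]
Together with $\log x\le x-1$, this gives
\[\log\frac{C_{m+1}}{C_m}+2K\log\frac{E_{m+1}}{E_m}
\le(C_{m+1}-C_m)\Big(\frac{1}{C_m}-\frac{2K\lambda}{E_m}\Big)\le0.\]
Hence $C_mE_m^{2K}\le C_0E_0^{2K}$ throughout the stage. Since $C_m\ge C_0+cm$ by
Lemma \ref{lem:C}, inequality \eqref{rate} follows.

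By \eqref{rate}, stage $\ell$ reaches $E\le\eps_\ell$ after at most
$\lceil(C_0/c)(E_0/\eps_\ell)^{2K}\rceil$ subdivisions. There are only
$\ell_{\max}$ stages, and the last one ends with $E\le\eps_{\ell_{\max}}$.
\end{proof}

\begin{remark}
The constants $c$ and $K$ depend on the splines and may change from one stage
to the next. We do not claim that the exponent in \eqref{rate} is sharp.
\end{remark}

\end{document}
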